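\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}[1]{[#1]_+}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}

\title{Provable Reconstruction Attacks on Max-Margin\\ ReLU Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that margin maximization can force a ReLU network to store individual
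high-dimensional training points in a form that can be read efficiently. The training set
consists of a minority class of $n$ arbitrary nearly orthogonal unit vectors in $\R^d$, where
$d^{\alpha}\le n\le d^{1/2-\alpha}$, and a polynomially large majority class of at least
$d^{2+\alpha}$ random unit vectors. Consider any bias-free 2-layer ReLU network, of any width,
whose normalized margin is within a factor $1-O(d^{-1/2})$ of the maximum. We give a
polynomial-time algorithm that recovers from this network all but a vanishing fraction of the
minority points, up to sign and a vanishing error. Its only inputs are the network and $n$.
The proof rests on a three-term expansion of the minimal norm, and the individual points are
leaked by the third term.
\end{abstract}

\section{Introduction}

Neural network classifiers that are trained for a long time, or with a small weight decay, are
biased toward solutions with a large margin \cite{LL20,JT20,Wei19}. Haim et al.\ \cite{Haim22}
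turned this bias into an attack. By numerically inverting the optimality conditions of the
max-margin problem, they extracted recognizable training images from a ReLU network. Their
experiments raise a basic question: \emph{can margin maximization itself force a ReLU network
to reveal high-dimensional training points?}

Smorodinsky, Vardi and Safran \cite{SVS} began the rigorous study of this question. They proved
a reconstruction guarantee for inputs of dimension one. In high dimension they obtained
membership inference, where the attacker must already hold the point being tested. Other
results suggest that high-dimensional reconstruction may be impossible. The optimality
conditions are also satisfied by many false training sets \cite{Refael25}, and in related models
trained on nearly orthogonal data the network collapses to two directions, each a weighted sum
of many training points \cite{Frei23,BPF22}.

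In this paper we answer the question positively for imbalanced data. We show that a large
majority class rules out the collapse, and that the cheapest way to separate the classes then
uses neurons which are sparse in the basis formed by the minority points. Every network of
nearly maximal margin must use such neurons, and a fourth-order tensor of its weights reveals
the basis.

After listing our contributions and reviewing earlier work, we fix notation in
Section~\ref{sec:prelim}. Section~\ref{sec:main} presents the attack and its guarantee,
Section~\ref{sec:kkt} shows that stationarity is not a sufficient hypothesis, and
Section~\ref{sec:summary} discusses limitations. The longer proofs are in the appendices.

\subsection*{Our contributions}

To our knowledge, this is the first proof that training points of dimension larger than one can
be reconstructed from a max-margin ReLU classifier. Specifically:
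\begin{itemize}
\item We give a polynomial-time attack that recovers almost the entire minority class, up to
sign, from \emph{every} network of nearly maximal margin (Theorem~\ref{thm:main}). We assume
nothing about the initialization, the training algorithm or the rank of the weights. The attack
also works with query access alone, and with weights rounded to $O(\log d)$ significant bits.

\item We determine the minimal squared norm of a network that separates $n$ minority points
from $N$ majority points with margin one (Theorem~\ref{thm:structure}). It equals
\[
\sqrt{8\pi d}+8\sqrt n+(12+o(1))\Big(\tfrac1{12}\log\tfrac{N}{d^2}\Big)^{1/6}.
\]
The attack follows from the case of near equality in the lower bound.

\item We show that the same data admit KKT points from which no algorithm can reconstruct the
minority class (Proposition~\ref{prop:kkt}). The leak is therefore caused by the size of the
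margin, and is not implied by fitting the labels or by stationarity.
\end{itemize}

\subsection*{Related work}

\paragraph{Reconstruction from implicit bias.}
The attack of \cite{Haim22} and its extensions \cite{Buz23} are empirical. The closest theorem to
ours is that of \cite{SVS}: for $d=1$, a local optimum with an always-active neuron yields a
finite list in which at least a quarter of the entries are training points. Refael et al.\
\cite{Refael25} show that the KKT equations alone do not identify the data. This is consistent
with our result, which uses near-optimality and assumptions on the data. Shen et al.\
\cite{Shen26} recover the support vectors from KKT points by tensor methods. They treat
polynomial activations and assume a rank condition on the trained neurons. For ReLU networks, our
main task is to prove that the neurons are rich enough.

\paragraph{Reconstruction using a random reference.}
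Guarantees are known for a gradient taken at random weights \cite{WLL23}, for infinitely wide
networks in the kernel regime \cite{Loo24}, and for models that are linear in their parameters
\cite{Iurada25,TMMC26}. Tansley and Cartis \cite{TC26} prove identifiability for
feature-learning networks with analytic activations, when weight decay pulls toward a random
reference that is known to the attacker. Under ordinary weight decay their attacks recover no
points. Our attack has no reference point to compare with, and it applies to ordinary weight
decay (Corollary~\ref{cor:uses}).

\paragraph{Memorization of rare examples.}
Feldman \cite{Feldman20} and Brown et al.\ \cite{Brown21} show that accurate learning can require
memorizing rare examples. In our setting memorization is not needed to fit the data, since three
neurons suffice. It is imposed by the preference for a small norm.

\paragraph{Tensor methods.}
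Hermite tensors are a standard tool for learning the neurons of a 2-layer network
\cite{JSA15}. Here the components of the tensor are training points instead. Our decomposition
step adapts the spectral-norm constraints and random contractions of \cite{MSS16,SS17} and the
power iteration of \cite{AGHKT14}. Our lower bound uses the Malliavin--Stein method \cite{NP12}.

\section{Preliminaries and notation}\label{sec:prelim}

The training set consists of unit vectors in $\R^d$: \emph{minority} points $x_1,\dots,x_n$ with
label $+1$, and \emph{majority} points $z_1,\dots,z_N$ with label $-1$. A network of width $k$ is
\[
\Phi(\theta;x)=\sum_{j=1}^k v_j\relu{w_j\cdot x},\qquad \theta=(v_j,w_j)_{j=1}^k,\qquad
\relu{t}=\max(t,0).
\]
The max-margin problem is
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\norm\theta^2\quad\text{s.t.}\quad
y\,\Phi(\theta;x)\ge1\ \text{ for every training pair }(x,y).
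\end{equation}
The \emph{normalized margin} is $\gamma(\theta)=\min_{(x,y)}y\Phi(\theta;x)/\norm\theta^2$, and
$\gamma^*$ is its supremum over all widths. By Carath\'eodory's theorem, $\gamma^*$ is attained at
every width $k\ge k_0:=n+N+1$. The following known result relates it to training.

\begin{theorem}[Wei et al.\ {\cite[Theorem~4.1]{Wei19}}]\label{thm:wei}
Fix a training set and a width for which \eqref{eq:mm} is feasible. Let $\theta_\lambda$ be a
global minimizer of the average logistic loss plus $\lambda\norm\theta^2$. As $\lambda\to0$,
$\gamma(\theta_\lambda)$ tends to the largest normalized margin at that width.
\end{theorem}

Our only assumption on the network is the following.

\begin{assumption}\label{asmp:net}
For a fixed constant $B$, we have $\gamma(\theta)\ge(1-B/\sqrt d)\,\gamma^*$.
\end{assumption}

For a symmetric tensor $S\in(\R^d)^{\otimes4}$, let $\norm S_{1|3}$ and $\norm S_{2|2}$ be its
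operator norms as a $d\times d^3$ matrix and as a $d^2\times d^2$ matrix, and let
$\norm S_\flat$ be the larger of the two. We write $\norm S_F$ for the Frobenius norm and
$S(u^4)=\ip{S}{u^{\otimes4}}$. For a matrix $A$, the matrix $S(A,\cdot,\cdot)$ is the contraction
of $A$ with two indices of $S$. Ignoring neurons with $v_jw_j=0$, define
\begin{equation}\label{eq:T}
u_j=\frac{w_j}{\norm{w_j}},\qquad c_j=\frac{v_j\norm{w_j}}2,\qquad
T=-\sum_jc_j\,u_j^{\otimes4}.
\end{equation}
Asymptotic notation refers to $d\to\infty$, with the constants in our assumptions fixed.
``With high probability'' means with probability $1-o(1)$.

\section{Reconstruction for high-dimensional input}\label{sec:main}

\begin{assumption}\label{asmp:data}
For fixed constants $\alpha,\beta>0$:
\begin{enumerate}
\item $d^\alpha\le n\le d^{1/2-\alpha}$, and the Gram matrix $G$ of $x_1,\dots,x_n$ satisfies
$\norm{G-I}_\op=O(d^{-\alpha}/\sqrt n)$.
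\item $d^{2+\alpha}\le N\le d^\beta$, and $z_1,\dots,z_N$ are i.i.d.\ uniform on
$\mathbb S^{d-1}$, independently of the minority points.
\end{enumerate}
\end{assumption}

The minority points need not be random. If they are i.i.d.\ uniform, then
$\norm{G-I}_\op=O(\sqrt{n/d})$ with high probability, so the condition on $G$ holds throughout the
stated range of $n$. The assumption therefore covers a uniform sample in which $n$ randomly chosen
points receive a rare label.

\begin{algorithm}[Reconstruct the minority class]\label{alg}
The input is $\theta$ and $n$. Let $c_0$ be a large absolute constant.
\begin{enumerate}
\item Compute $T$ from \eqref{eq:T}. Find a symmetric tensor $\hat S$ that maximizes $\ip TS$, up to
a factor $1-1/d$, subject to $\norm S_\flat\le1$ and $\norm S_F\le\sqrt n$.
\item For $m=1,\dots,n$, let $U$ be the restriction of $\hat S$ to the orthogonal complement of
$\hat x_1,\dots,\hat x_{m-1}$. In that subspace, run $d^{c_0}$ independent trials:
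\begin{enumerate}
\item Draw a matrix $Z$ with i.i.d.\ standard Gaussian entries, and let $b$ be a top unit
eigenvector of $U(Z,\cdot,\cdot)$.
\item Repeat $\lceil\log_2d\rceil$ times: replace $b$ by the normalization of $U(b,b,b,\cdot)$,
unless this vector is zero.
\end{enumerate}
Let $\hat x_m$ be the outcome $b$ with the largest value of $U(b^4)$.
\item Return $\hat x_1,\dots,\hat x_n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asmp:data} there is a sequence $\varepsilon_d\to0$ such that the following
holds with probability at least $1-\varepsilon_d$ over the majority points. For every $\theta$
satisfying Assumption~\ref{asmp:net}, Algorithm~\ref{alg} runs in time $\mathrm{poly}(d,k)$, and
with probability at least $1-\varepsilon_d$ over its own randomness its output can be reordered so
that
\[
\min\{\norm{\hat x_i-x_i},\ \norm{\hat x_i+x_i}\}\le\varepsilon_d
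\qquad\text{for at least $(1-\varepsilon_d)n$ indices $i$.}
\]
\end{theorem}

The output has exactly $n$ entries, so almost none of them are false candidates. The guarantee is
uniform over networks, so a trainer who knows the attack cannot evade it while keeping a nearly
maximal margin.

Theorem~\ref{thm:main} follows from a description of nearly optimal networks. Let
$e_i=\sum_{i'}(G^{-1/2})_{ii'}x_{i'}$. These vectors are orthonormal and satisfy
$\norm{e_i-x_i}=o(1)$. Put
\[
T_0=\sum_{i=1}^ne_i^{\otimes4},\qquad K=\log\frac N{d^2},\qquad L=\Big(\frac K{12}\Big)^{1/6}.
\]
We call a symmetric tensor $S$ \emph{flat} if $\norm S_\flat\le3\norm S_F/\sqrt n$. For example,
$T_0$ is flat.

\begin{theorem}\label{thm:structure}
Under Assumption~\ref{asmp:data}, with high probability,
\[
1/\gamma^*=\sqrt{8\pi d}+8\sqrt n+(12+o(1))L .
\]
Moreover, uniformly over all $\theta$ that satisfy Assumption~\ref{asmp:net} and are scaled so that
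$\min_{(x,y)} y\Phi(\theta;x)=1$,
\begin{equation}\label{eq:structure}
\ip T{T_0}\ge\frac{1-o(1)}{L^2}\norm{T_0}_F,
\qquad\text{and}\qquad
\ip TS\le\frac{1+o(1)}{L^2}\norm S_F\ \text{ for every flat }S.
\end{equation}
\end{theorem}

The intuition for the three terms is as follows. By homogeneity we may treat a majority point as a
standard Gaussian vector $g$, on which the output must be at most $-\norm g$. Imitating the function
$-\norm g$ costs order $\sqrt d$, and this can be done with neurons orthogonal to the minority
points. Any positive output that the rest of the network produces on the majority must be offset,
and adds to this cost.

To raise the output on the minority, one could use a single neuron along $\sum_ix_i$. That neuron
would output about $\sqrt{n\log N}$ on some majority points. It is cheaper to average
$|\sum_i\sigma_ix_i\cdot x|$ over signs $\sigma_i=\pm1$, which gives the term of order $\sqrt n$.

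On the majority, this average still fluctuates in proportion to
$n^{-1/2}\sum_i((x_i\cdot g)^2-1)$, and it pays to cancel the fluctuation with negative neurons. A
negative neuron with coordinates $p=(u\cdot x_i)_{i\le n}$ cancels an amount proportional to
$\norm p_2^2$, and lowers the outputs on the minority by an amount proportional to $\norm p_1$. This
$\ell_1$ penalty favors sparse $p$, which distinguishes $x_1,\dots,x_n$ from all other bases of their
span. The cancellation leaves a quartic fluctuation governed by $T$. Balancing it against the
$\ell_1$ penalty gives the term of order $L$.

The complete proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. We also need the following
lemma, which is proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lem:dec}
If $\hat S$ is symmetric, $\norm{\hat S}_{1|3}\le1$ and $\norm{\hat S-T_0}_F=o(\sqrt n)$, then with
high probability all but $o(n)$ of the vectors found in Step~2 are within $o(1)$ of $\pm e_i$, for
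distinct indices $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is invariant to the scale of $\theta$, so we may use \eqref{eq:structure}. The tensor
$S'=\hat S+2T_0$ has $\norm{S'}_F\ge\sqrt n$ and $\norm{S'}_\flat\le3$, so it is flat. Since $T_0$ is
feasible in Step~1,
\[
(3-o(1))\sqrt n\le L^2\ip T{S'}\le(1+o(1))\norm{S'}_F .
\]
As $\norm{S'}_F^2\le5n+4\ip{\hat S}{T_0}$, we get $\ip{\hat S}{T_0}\ge(1-o(1))n$, and hence
$\norm{\hat S-T_0}_F^2=o(n)$. Lemma~\ref{lem:dec} gives the guarantee. Step~1 is a semidefinite
program whose feasible set lies between the Frobenius balls of radii $1$ and $\sqrt n$, so it can be
solved to the required accuracy in polynomial time.
\end{proof}

\begin{remark}[Query access suffices]
Let $\mathbf H_4$ be the fourth Hermite tensor. Then
$\E[\Phi(\theta;g)\mathbf H_4(g)]=\sqrt{2/\pi}\,T$ by \eqref{eq:herm}. In the scaling of
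Theorem~\ref{thm:structure} we have $|\Phi(\theta;g)|=O(\sqrt d\norm g)$, so an average over
$\mathrm{poly}(d)$ Gaussian queries estimates $T$ to Frobenius error $1/d$ with high probability.
This changes the objective in Step~1 by at most $\sqrt n/d$, which does not affect the proof.
\end{remark}

\subsection{Example use cases of Theorem~\ref{thm:main}}

\begin{corollary}\label{cor:uses}
Under Assumption~\ref{asmp:data}, the conclusion of Theorem~\ref{thm:main} holds for each of the
following networks.
\begin{enumerate}
\item \emph{(Weight decay.)} A global minimizer of the logistic loss with sufficiently small weight
decay, at any width $k\ge k_0$.
\item \emph{(Local optima.)} A local optimum of \eqref{eq:mm} in which at least $k_0$ neurons are zero.
\item \emph{(Inexact weights.)} Any $\theta'$ with $\norm{\theta'-\theta}\le\norm\theta/d$, where
$\theta$ satisfies Assumption~\ref{asmp:net}.
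\item \emph{(Biases, for inputs of large norm.)} A network with first-layer biases that satisfies
Assumption~\ref{asmp:net} for that architecture, when all inputs are multiplied by some $R\ge d$.
The attack ignores the biases.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 follows from Theorem~\ref{thm:wei}. Item 2 is the standard argument of \cite{HV17}. Suppose
that a feasible $\theta^*$ of width $k_0$ has a smaller norm than $\theta$. Scale $\theta$ by
$\sqrt{1-t}$ and place $\sqrt t\,\theta^*$ in the zero neurons. This gives feasible points of smaller
norm that tend to $\theta$ as $t\to0$, a contradiction.

For the last two items, recall that $\gamma^*=\Theta(d^{-1/2})$, so an additive loss of $O(1/d)$ in
the normalized margin only changes $B$. In item 3 the outputs on the sphere change by
$O(\norm\theta^2/d)$. In item 4 the best normalized margin is at least $R\gamma^*$, and deleting the
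biases changes the outputs by at most $\norm\theta^2/2$. On the unit inputs, the resulting network
thus has normalized margin at least $(1-B/\sqrt d)\gamma^*-1/(2R)$.
\end{proof}

\section{KKT conditions alone do not suffice}\label{sec:kkt}

For gradient flow, the general theory guarantees only a KKT point of \eqref{eq:mm}
\cite{LL20,JT20}. That is enough for membership inference on nearly orthogonal data \cite{SVS}. It
cannot replace Assumption~\ref{asmp:net}.

\begin{proposition}\label{prop:kkt}
Let $n,N$ be as in Assumption~\ref{asmp:data}, and let all training points be i.i.d.\ uniform. At
every width $k\ge3$ there is a randomized choice of a KKT point $\theta$ such that any unit vectors
$\hat x_1,\dots,\hat x_n$ computed from $\theta$ satisfy
$\E\,\frac1n\sum_i\max_m(\hat x_m\cdot x_i)^2=O(1/n)$.
\end{proposition}

\begin{proof}
Choose $w$ with $w\cdot x_i=1$ for all $i$, and a unit vector $u$ orthogonal to all $x_i$. Almost
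surely, $\relu{w\cdot x}-M|u\cdot x|$ is feasible for large $M$. Hence \eqref{eq:mm} has a minimizer at
width three. It is a KKT point, because the constraints satisfy the Mangasarian--Fromovitz condition
\cite{LL20}, and it remains one when zero neurons are added.

Apply a Haar-random rotation to the data, select such a minimizer measurably, and rotate back. The
joint law of the data and $\theta$ is then rotation invariant. Let $W$ be the span of the three weight
vectors. Given $\theta$, the component of $x_i$ orthogonal to $W$ has a rotation-invariant law in
$W^\perp$. Therefore
\[
\E\sum_i\max_m(\hat x_m\cdot x_i)^2\le2\,\E\sum_i\norm{\mathrm{proj}_Wx_i}^2+\frac{2n^2}{d-3}
\le6\,\E\norm G_\op+o(1)=O(1).\qedhere
\]
\end{proof}

\section{Summary and discussion}\label{sec:summary}

We have shown that on imbalanced high-dimensional data, a 2-layer ReLU network cannot have a nearly
maximal margin without exposing its minority class to an efficient attack. The mechanism is an
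$\ell_1$ penalty in the coordinates of the training points, which arises from the margin
constraints.

\paragraph{Limitations and future work.}
We do not prove that finite-width gradient descent reaches a network satisfying
Assumption~\ref{asmp:net}. Results in this direction for infinitely wide networks, under
regularity and convergence assumptions, appear in \cite{CB20}. Our proof uses a uniform majority
class and a strong imbalance, and it allows biases only for inputs of large norm. It recovers
neither the majority points nor the signs of the minority points. The result is also asymptotic:
our error terms decay only as a power of $1/\log d$, and the exponent in the running time is large.
Balanced classes, structured data and deeper networks remain open.

\section*{Broader impact statement}
The attack is theoretical. It shows that the absence of an initialization in the final weights does
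not by itself protect training data, and it suggests that privacy audits should pay particular
attention to rare classes.

\appendix

\section{Notation and standard facts}\label{app:not}

Throughout, $g\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$ and $\kappa=\E|\xi|=\sqrt{2/\pi}$.
The notation $\tO$ hides powers of $\log d$. Note that $K=\Theta(\log d)$, $L\to\infty$ and
$\sqrt{2K/24}=L^3$. In the monic Hermite polynomials $H_r$, which satisfy $\E H_r(\xi)^2=r!$,
\begin{equation}\label{eq:herm}
|t|=\kappa\big(1+\tfrac12H_2(t)-\tfrac1{24}H_4(t)\big)+(\text{terms of degree at least }6).
\end{equation}

\paragraph{The minority subspace.}
Let $\Pi$ be the projection onto the span of the $x_i$, let $\Pi^\perp=I-\Pi$, and put
$\zeta=d^{-\alpha}/\sqrt n$. Let $X$ be the matrix with rows $x_i$. Then $X_0=G^{-1/2}X$ has rows $e_i$,
and $X^*=G^{-1}X$ maps $x_i$ to the $i$th standard basis vector. For every $u\in\R^d$,
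\begin{equation}\label{eq:orth}
\norm{(X-X_0)u}+\norm{(X^*-X_0)u}=O(\zeta)\norm{X_0u}.
\end{equation}

\paragraph{Cost.}
With the notation of \eqref{eq:T} and $\ell=\sum_jc_ju_j$, a network computes
\[
f(x)=\sum_j2c_j\relu{u_j\cdot x}=\ell\cdot x+\sum_jc_j|u_j\cdot x|.
\]
Its \emph{cost} is $\cost=\sum_j|c_j|$. We have $\cost\le\norm\theta^2/4$, with equality once each
neuron is rescaled to have $|v_j|=\norm{w_j}$. Call $f$ \emph{feasible} if $f(x_i)\ge1$ and
$f(z_l)\le-1$ for all $i,l$. The least cost of a feasible network is then $1/(4\gamma^*)$.

Since $|t|=\relu t+\relu{-t}$, a function $\int|w\cdot x|\,d\nu(w)$ is an infinitely wide network of
cost $\int\norm w\,d|\nu|$. By Carath\'eodory's theorem, a network of width $k_0$ and no larger cost
agrees with it on the training set.

\paragraph{Cited facts.}
Besides Gaussian concentration and the scalar and matrix Bernstein inequalities \cite{Tropp15}, we use
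the following.
\begin{itemize}
\item[(F1)] \emph{Hypercontractivity} \cite[Chapters~5--6]{Janson97}. A polynomial $Q(g)$ of degree at
most $12$ satisfies $\norm Q_{L^4}=O(\norm Q_{L^2})$ and
$\Pr[|Q|>\norm Q_{L^2}\log^{12}d]\le d^{-\omega(1)}$. By Cauchy--Schwarz it follows that if
$\norm w_{L^2}\le d^{O(1)}$, then
$\E|Qw|\le\norm Q_{L^2}\,(\log^{12}d\cdot\E|w|+d^{-\omega(1)})$.

\item[(F2)] \emph{The fourth Wiener chaos} \cite[Chapters~2 and~5]{NP12}. Let $\mathbf H_4(g)$ be the
symmetric tensor with $\ip{u^{\otimes4}}{\mathbf H_4(g)}=H_4(u\cdot g)$ for unit $u$. For a symmetric $S$
with $\norm S_F=1$, put $P=\ip S{\mathbf H_4(g)}/\sqrt{24}$ and $\Gamma=\norm{\nabla P}^2/4$. Then
$\E P^2=\E\Gamma=1$, and $\E[P\psi(P)]=\E[\Gamma\psi'(P)]$ for smooth Lipschitz $\psi$. The total
variation distance between $P$ and $\xi$ is at most $2\E|\Gamma-1|$. Finally,
$\norm{\Gamma-1}_{L^2}=O(\max_{r=1,2,3}\norm{S\otimes_rS}_F)$, where $\otimes_r$ contracts $r$ indices.
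Each contraction has the form $MM^\top$ for a flattening $M$ of $S$, so this is $O(\norm S_\flat)$.

\item[(F3)] \emph{Fast rates} \cite[Theorem~1]{SST10}. Let a loss take values in $[0,b]$ and have an
$H$-Lipschitz derivative. Let a class of functions have worst-case Rademacher complexity
$\mathcal R_N$. With probability at least $1-\eta$ over $N$ i.i.d.\ samples, every function in the class
with zero empirical loss has expected loss $O(H\mathcal R_N^2\log^3N+b\log(1/\eta)/N)$.

\item[(F4)] \emph{Berry--Esseen for Lipschitz functions} \cite[Chapter~3]{CGS11}. For $0\ne s\in\R^n$ and
uniform $\sigma\in\{\pm1\}^n$, we have
$\E|\sigma\cdot s|=\kappa\norm s_2+O(\norm s_3^3/\norm s_2^2)$.
\end{itemize}

\section{Proof of the upper bound in Theorem~\ref{thm:structure}}\label{app:upper}

\begin{lemma}\label{lem:upper}
With high probability there is a feasible network of cost at most
$\sqrt d/\kappa+2\sqrt n+(3+o(1))L$.
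\end{lemma}

\begin{proof}
It suffices to prove this with $3+2\varepsilon$ in place of $3$, for each fixed $\varepsilon\in(0,1)$.
Put
\[
\tau=1/L,\qquad R=\kappa(\sqrt n-L^2\sqrt n+L),\qquad
C_1=\big(\sqrt d+R\big)/\kappa+(1+2\varepsilon)L>0.
\]
Let $t(x)=X^*x$, let $\sigma$ be uniform on $\{\pm1\}^n$, and let $a\sim\mathcal N(0,\Pi^\perp/d)$ and
$a'\sim\mathcal N(0,\Sigma/d)$. Here $\Sigma\succeq0$ is a matrix with $\Sigma\Pi=0$ and trace $d-n$,
chosen in Step~3. Define $f=f_1-f_2$, where
\begin{align*}
f_1(x)&=\Big(1+\frac L{\sqrt n}\Big)\E_\sigma|\sigma\cdot t(x)|
-\frac{L^2}{\sqrt n}\sum_{i=1}^n\E_a\big|\tau t_i(x)+\sqrt{1-\tau^2}\,a\cdot x\big|,\\
f_2(x)&=C_1\,\E_{a'}|a'\cdot x|.
\end{align*}
Then $f(x_i)=1+L/\sqrt n-L^2\tau/\sqrt n=1$. By \eqref{eq:orth}, the cost is at most
\[
(1+O(\zeta))(\sqrt n+L+L^2\sqrt n)+C_1=\sqrt d/\kappa+2\sqrt n+(3+2\varepsilon)L+o(1).
\]
Write $z_l=g_l/\norm{g_l}$ with $g_l$ i.i.d.\ standard Gaussian. It remains to show that
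$f(g_l)\le-\norm{g_l}$ for all $l$.

Put $s_l=X_0g_l$, $\rho_l=\norm{\Pi^\perp g_l}/\sqrt d$ and
$\omega_l=\Pi^\perp g_l/\norm{\Pi^\perp g_l}$. These are independent, and $s_l\sim\mathcal N(0,I_n)$. By
Gaussian concentration and a union bound, with high probability every $l$ satisfies
\[
\big|\norm{s_l}_2-\sqrt n\big|\le\log d,\qquad\norm{s_l}_3^3=O(n),\qquad|\rho_l-1|\le d^{-1/2}\log d .
\]
Since $n=o(\sqrt d)$, this also gives $\norm{g_l}=\rho_l\sqrt d+o(1)$.

\emph{Step 1: the quadratic fluctuation cancels.}
The value $f_1(g_l)$ depends only on $t(g_l)$ and $\rho_l$. It is $O(L)$-Lipschitz in the former and
$O(L^2\sqrt n)$-Lipschitz in the latter. By \eqref{eq:orth}, $\norm{t(g_l)-s_l}=O(d^{-\alpha})$. We may
therefore replace $(t(g_l),\rho_l)$ by $(s_l,1)$ with an error of $o(1)$. By (F4) and the inequality
$\norm s\le(\norm s^2+n)/(2\sqrt n)$,
\[
\Big(1+\frac L{\sqrt n}\Big)\E_\sigma|\sigma\cdot s_l|
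\le\kappa\sqrt n+\kappa L+\frac\kappa{2\sqrt n}\sum_iH_2(s_{li})+O(1).
\]
Define $\chi$ by
$\E|\tau t+\sqrt{1-\tau^2}\,\xi|=\kappa+\frac12\kappa\tau^2H_2(t)-\chi(t)$. The terms in $H_2$ cancel,
and we obtain
\begin{equation}\label{eq:f1}
f_1(g_l)\le R+Y_l+O(1),\qquad Y_l=\frac{L^2}{\sqrt n}\sum_i\chi(s_{li}).
\end{equation}

\emph{Step 2: few points have a large remainder.}
The Gaussian smoothing above multiplies the $r$th Hermite coefficient of $|t|$ by $\tau^r$. By
\eqref{eq:herm}, $\chi(\xi)$ has mean zero and variance $(1+o(1))\kappa^2\tau^8/24$. Hence
\[
\operatorname{Var}Y_l=(1+o(1))\frac{\kappa^2}{24L^4}=(1+o(1))\frac{(\kappa L)^2}{2K}.
\]
Since $|\chi(t)|=O(1+t^2)$, the variable $\chi(\xi)$ satisfies Bernstein's moment condition with its own
variance and a scale parameter $\tO(1)$. As $n\ge d^\alpha$, Bernstein's inequality gives
$\Pr[Y_l>q\kappa L]\le e^{-(1-o(1))q^2K}$ for each fixed $q>0$.

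Let $I=\{l:Y_l>(1+\varepsilon)\kappa L\}$, and recall that $N=d^2e^K$. By Markov's inequality and a union
bound, with high probability $|I|\le d^{2-c}$ for $c=\varepsilon\alpha$, and $\max_lY_l=O(L)$.

\emph{Step 3: these points are corrected at no cost.}
Take
\[
\Sigma=\Pi^\perp+\frac{\log d}{\sqrt d}\sum_{l\in I}\Big(\omega_l\omega_l^\top-\frac{\Pi^\perp}{d-n}\Big),
\]
which has trace $d-n$. The set $I$ is independent of the $\omega_l$. By the matrix Bernstein inequality,
the sum has operator norm $\tO(d^{(1-c)/2})$ with high probability, so $\Sigma\succeq0$.

Given $\omega_l$, the variables $(\omega_l\cdot\omega_{l'})^2-1/(d-n)$ for $l'\in I\setminus\{l\}$ are
independent and centered, with subexponential norm $O(1/d)$. With high probability their sum is
$\tO(d^{-c/2})$ for every $l\le N$. Thus
\[
\omega_l^\top\Sigma\,\omega_l=1+\mathbf 1\{l\in I\}\,d^{-1/2}\log d+o(d^{-1/2}).
\]
Since $f_2(g_l)=\kappa C_1\rho_l(\omega_l^\top\Sigma\,\omega_l)^{1/2}$ and $R(\rho_l-1)=o(1)$,
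\[
f_2(g_l)=\norm{g_l}+R+(1+2\varepsilon)\kappa L+\mathbf 1\{l\in I\}\big(\tfrac12+o(1)\big)\log d+o(1).
\]
Comparing with \eqref{eq:f1}, and using $1\ll L\ll\log d$, we get $f(g_l)\le-\norm{g_l}$ both for
$l\notin I$ and for $l\in I$.
\end{proof}

\section{Proof of the remaining claims in Theorem~\ref{thm:structure}}\label{app:lower}

In this appendix $f$ is any feasible network whose \emph{excess cost} satisfies
\begin{equation}\label{eq:exc}
\exc:=\cost-\sqrt d/\kappa-2\sqrt n\le(3+o(1))L .
\end{equation}
In particular $\cost\le2\sqrt d$. Let $J_\pm=\{j:\pm c_j>0\}$ and $C_\pm=\sum_{j\in J_\pm}|c_j|$. Define
\[
F(x)=f(x)+(1-d^{-1/2})\norm x,\qquad\mu=-\E F(g).
\]
The function $F$ is negative on the majority points, and $\mu$ measures its average slack. We can write
\[
F(x)=\ell\cdot x+\int|u\cdot x|\,d\nu(u),\qquad
\nu=\sum_jc_j\delta_{u_j}+C_0\,\mathrm{Unif}(\mathbb S^{d-1}),
\]
where $C_0=(1-d^{-1/2})\E\norm g/\kappa=\sqrt d/\kappa+O(1)$. Thus $\mu/\kappa=C_--C_+-C_0$, and
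\begin{equation}\label{eq:budget}
2C_++\mu/\kappa=\cost-C_0=2\sqrt n+\exc+O(1).
\end{equation}

The next lemma is the only use of the randomness of the data in this appendix. The later lemmas hold on
its event, uniformly in $f$. Put $e=n^{-1/2}\sum_ie_i$.

\begin{lemma}\label{lem:gen}
With high probability, every feasible $f$ of cost at most $2\sqrt d$ satisfies
\begin{equation}\label{eq:gen}
\E\relu{F(g)}\le e^{-K}\log^4d .
\end{equation}
Consequently $\mu\ge-o(1)$, and $\E F(g')\le o(1)$ if $g'\sim\mathcal N(Le,I)$ or
$g'\sim\mathcal N(0,I+L^2n^{-1/2}\Pi)$.
\end{lemma}

\begin{proof}
On the sphere, networks of cost at most $2\sqrt d$ are bounded by $4\sqrt d$. By the contraction
inequality their Rademacher complexity is $O(\sqrt{d/N})$. Consider the loss
$t\mapsto\int_0^{\relu{t+1}}\min(1,r\sqrt d)\,dr$, flattened smoothly for $t>4\sqrt d$. It has
$H,b=O(\sqrt d)$ and vanishes for $t\le-1$. On the relevant range it is at least
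$\relu{t+1-d^{-1/2}}$. By (F3) with $\eta=1/d$, for uniform $z$ we have
$\E\relu{F(z)}=O(d^{3/2}\log^3d/N)$. Multiplying by $\E\norm g\le\sqrt d$ gives \eqref{eq:gen}.

Let $\varrho$ be the density of $g'$ with respect to the law of $g$. In both cases a Gaussian integral
gives $\E\varrho(g)^{2q}=e^{O(L^4)}=d^{o(1)}$ for each fixed $q$. Since $\norm F_{L^2}=O(d)$, H\"older's
inequality yields
\[
\E[F\varrho]\le(\E\relu F)^{1-1/q}\,(\E|F|\varrho^q)^{1/q}\le d^{-\alpha(1-1/q)+1/q+o(1)}.
\]
This is $o(1)$ for a fixed $q>1+1/\alpha$.
\end{proof}

\subsection{The tensor $T$ is correlated with the minority points}

\begin{lemma}\label{lem:sparse}
We have $C_+=O(\sqrt n)$ and $\mu=O(L)$. Moreover, there is a number $a_1>0$ such that
\[
2a_1+\mu/\kappa\le\exc+o(L)\qquad\text{and}\qquad
\frac{\ip T{T_0}}{\sqrt n}\ge\frac{1-o(1)}{a_1^2}-O\Big(\frac L{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
The bound on $C_+$ follows from \eqref{eq:budget} and $\mu\ge-o(1)$. Let $p_j=X_0u_j\in\R^n$ and
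$r_j=\norm{p_j}_1/\sqrt n$, so that $r_j\le\norm{p_j}_2\le\min(1,\sqrt n\,r_j)$.

The function $h(t)=\E|t+\xi|$ is even, with $h(0)=\kappa$, $|h'|\le1$ and $0\le h''\le\kappa$. Hence
$q(r)=r-(h(Lr)-\kappa)/L$ is concave and increasing, with $q(0)=0$. For $r\in[0,1]$,
\begin{equation}\label{eq:q}
q(r)\ge r-Lr^2/2,\qquad q(r)\ge r\,q(1)\ge r\,q(1/L)\ge r/(2L).
\end{equation}
Define the nonnegative quantities $D_+=\sum_{J_+}c_j(1-r_j)$ and $D_-=\sum_{J_-}|c_j|\,q(r_j)$.

\emph{Step 1: the minority constraints give an $\ell_1$ penalty.}
We have $n^{-1/2}\sum_if(e_i)=\ell\cdot e+\sum_jc_jr_j$. By \eqref{eq:orth} and Cauchy--Schwarz, replacing
each $e_i$ by $x_i$ changes the left side by $O(\zeta)\sum_j|c_j|\norm{p_j}_2$. Since $f(x_i)\ge1$,
\[
\sqrt n\le\ell\cdot e+C_+-D_+-(1-O(d^{-\alpha}))\sum_{J_-}|c_j|r_j+o(1).
\]
To bound $\ell\cdot e$, apply Lemma~\ref{lem:gen} to
\[
\E F(g+Le)=-\mu+L\,\ell\cdot e+\int\big(h(Lu\cdot e)-\kappa\big)\,d\nu(u).
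\]
As $h\ge\kappa$ and $|u_j\cdot e|\le r_j$, we get
$\ell\cdot e\le\mu/L+\sum_{J_-}|c_j|(r_j-q(r_j))+o(1)$. Together with \eqref{eq:q}, this gives
\begin{equation}\label{eq:Cplus}
C_+\ge\sqrt n+D_++(1-o(1))D_--\mu/L-o(1).
\end{equation}
Substituting into \eqref{eq:budget},
\begin{equation}\label{eq:slack}
2D_++(2-o(1))D_-+(1/\kappa-2/L)\mu\le\exc+O(1).
\end{equation}
So $D_+$, $D_-$ and $\mu$ are all $O(L)$, and \eqref{eq:Cplus} gives $C_+\ge\sqrt n-O(1)$.

\emph{Step 2: the negative neurons cancel the quadratic fluctuation.}
Since $\norm{p_j}_2^2\ge r_j^2\ge1-2(1-r_j)$,
\[
\sum_{J_+}c_j\norm{p_j}_2^2\ge C_+-2D_+\ge(1-o(1))\sqrt n .
\]
Apply Lemma~\ref{lem:gen} with covariance $I+\lambda\Pi$, where $\lambda=L^2/\sqrt n$. For
$t\in[0,\lambda]$ we have $(1-\lambda)t/2\le\sqrt{1+t}-1\le t/2$, so
\[
o(1)\ge\kappa\int\sqrt{1+\lambda\norm{\Pi u}^2}\,d\nu(u)
\ge-\mu+\frac{\kappa\lambda}2\Big((1-\lambda)\sum_{J_+}c_j\norm{p_j}_2^2-\sum_{J_-}|c_j|\norm{p_j}_2^2\Big).
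\]
As $(\mu+o(1))/\lambda=O(\sqrt n/L)$, we conclude that
$\sum_{J_-}|c_j|\norm{p_j}_2^2\ge(1-o(1))\sqrt n$.

\emph{Step 3: fourth moments.}
Let $J=\{j\in J_-:r_j\le n^{-1/4}\}$, and for $s\in\{1,2,4\}$ let
\[
a_s=n^{-1/2}\sum_{j\in J}|c_j|\norm{p_j}_s^s .
\]
The first bound in \eqref{eq:q} gives $a_1\le(1+o(1))D_-$, so \eqref{eq:slack} gives the first inequality
of the lemma. The second bound in \eqref{eq:q} gives
$\sum_{J_-\setminus J}|c_j|\le2Ln^{1/4}D_-=o(\sqrt n)$. By Step~2, $a_2\ge1-o(1)$, and in particular
$a_1>0$. By H\"older's inequality,
\[
a_4\ge a_2^3/a_1^2\ge(1-o(1))/a_1^2 .
\]
It remains to bound the contribution of the positive neurons. If $\sigma\in\{\pm1\}^n$ is a sign vector of
$p_j$, then $\norm{p_j-\sigma/\sqrt n}_2^2\le2(1-r_j)$. Hence
$\norm{p_j}_4^4\le\norm{p_j}_\infty^2\le2/n+4(1-r_j)$, and
\[
\ip T{T_0}=-\sum_jc_j\norm{p_j}_4^4\ge\sqrt n\,a_4-2C_+/n-4D_+\ge\sqrt n\,a_4-O(L).\qedhere
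\]
\end{proof}

\subsection{No flat tensor is much more correlated with $T$}

Fix a flat $S$ with $\norm S_F=1$, put $\delta=3/\sqrt n$, and let $P$ be as in (F2). We will test $F$ on
a smoothed version of the event that $P$ exceeds roughly $\sqrt{2K}$. Let
\[
b=\log^2d,\qquad\psi_s(p)=\frac1{1+e^{-b(p-s)}},\qquad m(s)=\E\psi_s(P).
\]
Note that $0\le\psi_s'\le b\psi_s$ and $|\psi_s''|\le b^2\psi_s$.

\begin{lemma}\label{lem:tail}
There is an $s_0$ such that $m(s_0)=e^{-K}\log^5d$ and
$\E\psi_{s_0}'(P)\ge(1-o(1))\sqrt{2K}\,m(s_0)$.
\end{lemma}

\begin{proof}
The function $m$ is continuous and decreases to zero. By (F2),
$m(4)\ge\frac12\Pr[P\ge4]=\Omega(1)$. So there are $4<s_0<s_1$ with $m(s_0)=e^{-K}\log^5d$ and
$m(s_1)=e^{-2K}$. For $s\in[4,s_1]$, (F1) and (F2) give
\[
-m'(s)=\E\psi_s'(P)=\E[P\psi_s(P)]+\tO(\delta)\,m(s).
\]
Since $\relu{s-1-p}\,\psi_s(p)\le e^{-b}$ for all $p$, we have $\E[P\psi_s(P)]\ge(s-1)m(s)-e^{-b}$. Thus
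\begin{equation}\label{eq:ode}
-m'(s)\ge(s-2)\,m(s)\qquad\text{on }[4,s_1].
\end{equation}
In particular $\int_s^{s_1}m\le m(s)$ there. Using $\mathbf 1\{p>r\}\le2\psi_r(p)$ and (F1),
\[
\E\relu{P-s}\le2\int_s^{s_1}m(r)\,dr+2\,\E\big[|P|\psi_{s_1}(P)\big]\le2m(s)+\tO(e^{-2K}).
\]
As $\E[P\psi_s(P)]\le s\,m(s)+\E\relu{P-s}$, we get $-m'(s)\le(s+3)m(s)$ on $[4,s_0]$. Integrating gives
$s_0^2/2+3s_0\ge K-O(\log\log d)$, so $s_0\ge(1-o(1))\sqrt{2K}$. Now apply \eqref{eq:ode} at $s_0$.
\end{proof}

\begin{lemma}\label{lem:flat}
Uniformly over flat $S$ with $\norm S_F=1$, we have $\ip TS\le\mu/(\kappa L^3)+o(L^{-2})$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_{s_0}$ and $m=m(s_0)$. Since $0\le\psi\le1$, \eqref{eq:gen} gives
\begin{equation}\label{eq:test}
\E[F\psi(P)]\le m/\log d .
\end{equation}
We compute the left side one neuron at a time.

\emph{Step 1: a single neuron.}
For a unit vector $u$, let $\eta_u=\norm{S(u,\cdot,\cdot,\cdot)}_F\le\delta$. We claim that
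\begin{equation}\label{eq:ridge}
\E\big[|u\cdot g|\,\psi(P)\big]=\kappa m-\frac{\kappa\,S(u^4)}{\sqrt{24}}\,\E\psi'(P)
+\frac\kappa2\,\E\big[\psi'(P)\,u^\top\nabla^2P\,u\big]+\tO(\eta_u^2\,m).
\end{equation}
Let $t=u\cdot g$, and write $|t|=\kappa+\frac\kappa2H_2(t)+\varphi(t)$. By \eqref{eq:herm}, $\varphi$ is
orthogonal to $H_0,\dots,H_3$, and $\E[\varphi(t)H_4(t)]=-\kappa$. Integrating by parts twice,
\[
\E[H_2(t)\psi(P)]=\E\big[\psi'(P)\,u^\top\nabla^2P\,u\big]+\E\big[\psi''(P)(\partial_uP)^2\big].
\]
Since $\E(\partial_uP)^2=4\eta_u^2$, the last term is $\tO(\eta_u^2m)$ by (F1).

For the term in $\varphi$, expand $P=P_0+\Delta$ with $\Delta=\sum_{r=1}^4H_r(t)P_r$, where
$P_0,\dots,P_4$ are polynomials in $g-tu$ and hence independent of $t$. Here $P_4=S(u^4)/\sqrt{24}$ is a
constant with $|P_4|\le\eta_u$, and $\E\Delta^2\le\E(\partial_uP)^2=4\eta_u^2$.

Let $w=3\psi(P)+\mathbf 1\{|\Delta|>1/b\}$. Since $\log\psi$ is $b$-Lipschitz, we have $|\psi''|\le b^2w$
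on the segment between $P_0$ and $P$. By (F1), $\E w=O(m)$. Expand $\psi(P)$ to first order around $P_0$.
By the orthogonality of $\varphi$, the only term that survives besides the remainder is the one containing
$H_4(t)$:
\[
\E[\varphi(t)\psi(P)]=-\kappa P_4\,\E\psi'(P_0)+O\big(b^2\,\E[(1+t^2)\Delta^2w]\big).
\]
By (F1) the remainder is $\tO(\eta_u^2m)$. Likewise,
$|\E\psi'(P_0)-\E\psi'(P)|\le b^2\E[|\Delta|w]=\tO(\eta_um)$. This proves \eqref{eq:ridge}.

\emph{Step 2: the second moment of the neurons.}
Let $A=\int uu^\top d\nu(u)$. For a symmetric matrix $M$ with $\norm M_F=1$, \eqref{eq:herm} gives
$\kappa\ip AM=\E[F\cdot(g^\top Mg-\operatorname{tr}M)]$. Since $\E|F|=\mu+2\E\relu F=O(L)$, (F1) shows that
$\norm A_F=\tO(1)$.

The function $\ip A{\nabla^2P}$ is a centered quadratic polynomial in $g$. Its $L^2$ norm is
$O(\norm{S(A,\cdot,\cdot)}_F)=O(\delta\norm A_F)$. By (F1) again,
\begin{equation}\label{eq:err1}
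\E\big[\psi'(P)\ip A{\nabla^2P}\big]=\tO(\delta m).
\end{equation}

\emph{Step 3: the total error.}
We have $\eta_u^2=u^\top Qu$ for a matrix $Q\succeq0$ with $\operatorname{tr}Q=1$ and
$\norm Q_\op\le\delta^2$, so that $\norm Q_F\le\delta$. Although the negative neurons have total weight of
order $\sqrt d$, their contribution can be expressed through $A$ and the positive neurons:
\begin{align}
\sum_j|c_j|\,\eta_{u_j}^2+C_0\,\E_u\eta_u^2
&=2\sum_{J_+}c_j\,\eta_{u_j}^2+\frac{2C_0}d-\ip AQ\notag\\
&\le2C_+\delta^2+\frac{2C_0}d+\delta\norm A_F=\tO(n^{-1/2}).\label{eq:err2}
\end{align}
Here $\E_u$ is the average over the sphere. Also,
$C_0\,\E_uS(u^4)=3C_0\ip S{I\otimes I}/(d(d+2))=O(\delta/\sqrt d)$.

Now integrate \eqref{eq:ridge} against $\nu$. The linear part $\ell\cdot g$ contributes nothing, because
$P$ is even. By \eqref{eq:err1}, \eqref{eq:err2} and $\E\psi'(P)\le bm$,
\[
\E[F\psi(P)]=-\mu m+\frac\kappa{\sqrt{24}}\ip TS\,\E\psi'(P)+o(m).
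\]
If $\ip TS\le0$, the lemma follows from $\mu\ge-o(1)$. Otherwise \eqref{eq:test} and
Lemma~\ref{lem:tail} give $(1-o(1))\kappa L^3\ip TS\le\mu+o(1)$, and the lemma follows from $\mu=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Work on the events of Lemmas~\ref{lem:upper} and~\ref{lem:gen}. If $\theta$ is as in the theorem, then it
is feasible, and its cost is at most $1/(4\gamma(\theta))\le1/(4\gamma^*)+O(1)$. So \eqref{eq:exc} holds by
Lemma~\ref{lem:upper}.

Put $\bar a=a_1/L$ and $\bar\mu=\mu/(\kappa L)$. Lemma~\ref{lem:sparse}, and Lemma~\ref{lem:flat} applied
to $T_0/\sqrt n$, give
\[
2\bar a+\bar\mu\le\frac{\exc}L+o(1)\le3+o(1),\qquad
\frac{1-o(1)}{\bar a^2}-o(1)\le\frac{L^2\ip T{T_0}}{\sqrt n}\le\bar\mu+o(1).
\]
Hence $\bar a$ is bounded away from $0$ and $\infty$, and
\[
2\bar a+\bar a^{-2}\le\exc/L+o(1)\le3+o(1).
\]
The function $2a+a^{-2}$ on $(0,\infty)$ has minimum $3$, attained only at $a=1$. Therefore
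$\bar a=1+o(1)$, $\bar\mu=1+o(1)$ and $\exc=(3+o(1))L$. The first two equalities give
\eqref{eq:structure}, by Lemmas~\ref{lem:sparse} and~\ref{lem:flat}. The third, applied to an optimal
network, gives $1/\gamma^*=4\sqrt d/\kappa+8\sqrt n+(12+o(1))L$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

\emph{Step 1: a local estimate.}
Let $U$ be a symmetric tensor with $\norm U_{1|3}\le1$. It has absolute value at most $1$ on any four unit
vectors. Suppose that $a$ is a unit vector with $U(a^4)\ge1-\eta$. Since
$\norm{U(a,\cdot,\cdot,\cdot)}_F\le1$,
\begin{equation}\label{eq:slice}
\norm{U(a,\cdot,\cdot,\cdot)-a^{\otimes3}}_F\le\sqrt{2\eta}.
\end{equation}
Let $b=a\cos\phi+a'\sin\phi$, where $a'\perp a$ is a unit vector. By \eqref{eq:slice},
$|U(a,a,a,a')|\le\sqrt{2\eta}$, so expanding $U(b^4)$ gives
\begin{equation}\label{eq:local}
U(b^4)\ge1-O(\eta+\sin^2\phi).
\end{equation}

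\emph{Step 2: one round.}
Suppose in addition that $\eta\ge1/d$. We claim that with probability at least $1-e^{-d}$, some trial ends
with $U(b^4)\ge1-O(\eta)$. We may assume that $\eta$ is below a small absolute constant, since otherwise the
claim is trivial.

Write $Z=\xi aa^\top+Z'$, where $\xi=a^\top Za$ is standard Gaussian and independent of $Z'$. Let $U_{pq}$
be the matrix slices of $U$. By Jensen's inequality and the bound for Gaussian matrix series
\cite[Theorem~4.1.1]{Tropp15},
\[
\E\norm{U(Z',\cdot,\cdot)}_\op\le\E\norm{U(Z,\cdot,\cdot)}_\op
\le\sqrt{2\log(2d)}\,\Big\|\sum_{p,q}U_{pq}^2\Big\|_\op^{1/2}=\sqrt{2\log(2d)}\,\norm U_{1|3}.
\]
So with probability $d^{-O(1)}$ we have both $\xi\ge100\sqrt{\log d}$ and
$\norm{U(Z',\cdot,\cdot)}_\op\le4\sqrt{\log d}$. If $c_0$ is large enough, this happens in some trial with
probability at least $1-e^{-d}$. By \eqref{eq:slice}, the matrix $U(Z,\cdot,\cdot)/\xi$ is then within
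$1/20$ of $aa^\top$. Its top eigenvector therefore makes an angle $\phi$ with the line $\R a$ such that
$\tan\phi\le1/4$.

Let $U'$ be the restriction of $U$ to $a^\perp$, extended by zero. By \eqref{eq:slice} and symmetry,
$\norm{U-a^{\otimes4}-U'}_F=O(\sqrt\eta)$. Hence
\[
U(b,b,b,\cdot)=a\cos^3\phi+U'(a',a',a',\cdot)\sin^3\phi+O(\sqrt\eta).
\]
Each power iteration thus replaces $\tan\phi\le1/4$ by at most $\frac12\tan\phi+O(\sqrt\eta)$. At the end
$\tan\phi=O(\sqrt\eta)$, and \eqref{eq:local} proves the claim.

\emph{Step 3: errors accumulate slowly.}
Choose $\varepsilon=o(1)$ with $\varepsilon\ge1/d$ and $\norm{\hat S-T_0}_F\le\varepsilon\sqrt n$. Define
\[
\Delta_m=\varepsilon n+\sum_{r\le m}\big(1-\hat S(\hat x_r^4)\big).
\]
The vectors $\hat x_r$ are orthonormal, and so are the tensors $\hat x_r^{\otimes4}$. By Cauchy--Schwarz,
$\sum_{r\le m}T_0(\hat x_r^4)\ge m-\Delta_m$. Let $\pi(r)$ be an index $i$ that maximizes
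$(\hat x_r\cdot e_i)^2$. Since $T_0(\hat x_r^4)\le(\hat x_r\cdot e_{\pi(r)})^2$,
\begin{equation}\label{eq:match}
\sum_{r\le m}\big(1-(\hat x_r\cdot e_{\pi(r)})^2\big)\le\Delta_m .
\end{equation}
Let $m<n$, and let $I$ be the set of indices other than $\pi(1),\dots,\pi(m)$, so that $|I|\ge n-m$. By
\eqref{eq:match}, the numbers $\sum_{r\le m}(\hat x_r\cdot e_i)^2$ for $i\in I$ have sum at most
$\Delta_m$. The nonnegative numbers $1-\hat S(e_i^4)$ have sum at most $\varepsilon n\le\Delta_m$. So for
some $i\in I$, both numbers are at most $2\Delta_m/(n-m)$.

Let $a$ be a unit vector closest to $e_i$ in the orthogonal complement of $\hat x_1,\dots,\hat x_m$. By
\eqref{eq:local}, $\hat S(a^4)\ge1-O(\Delta_m/(n-m))$. Restriction does not increase
$\norm\cdot_{1|3}$, so Step~2 applies to round $m+1$. By a union bound over the rounds, with high
probability there is an absolute constant $C\ge1$ such that for all $m<n$,
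\[
\Delta_{m+1}\le\Big(1+\frac C{n-m}\Big)\Delta_m,\qquad\text{and hence}\qquad
\Delta_m\le\varepsilon n\Big(\frac n{n-m}\Big)^C.
\]
Take $m=n-\lceil\varepsilon^{1/(2C)}n\rceil=(1-o(1))n$. Then $\Delta_m\le\sqrt\varepsilon\,n$. By
\eqref{eq:match}, all but $\varepsilon^{1/4}n$ of the indices $r\le m$ satisfy
$(\hat x_r\cdot e_{\pi(r)})^2\ge1-\varepsilon^{1/4}$. The corresponding indices $\pi(r)$ are distinct,
because the $\hat x_r$ are orthonormal. \qed

\end{document}
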